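\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{hyp}[theo]{Hypothesis}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pP}{\mathbb{P}}
\newcommand{\pG}{\mathbb{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bx}{{\bm{x}}}
\newcommand{\bxi}{{\bm{\xi}}}
\newcommand{\bb}{\beta_{SNR}}
\newcommand{\bc}{\beta_{S}}
\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
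\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\renewcommand{\epsilon}{\varepsilon}

\title[Large deviations in mismatched rank-one estimation]{Large deviations in mismatched rank-one estimation:\\ an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Guionnet, Ko, Krzakala and Zdeborov\'a proved an almost sure large deviation principle for the overlaps in rank-one matrix estimation with mismatched prior and noise. Its rate function is of Parisi type. We give a short proof of the full theorem which takes no form of the Parisi formula as an input, and uses neither ultrametricity nor Ruelle probability cascades. The lower bound follows from a variance inequality for the overlap, proved by Gaussian integration by parts, and from the addition of one spin to a quadratically penalized system.
\end{abstract}

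\maketitle

\section{Introduction}

Suppose that the entries $x_i^0x_j^0/\sqrt N$ of a rank-one matrix are seen through a noisy channel, and that a statistician estimates $\bx^0\in\R^N$ by sampling $\bx$ from a posterior distribution. The error of the sample is governed by two overlaps, $R_{1,1}=|\bx|^2/N$ and $R_{1,0}=\bx\cdot\bx^0/N$. If the posterior is built from the wrong prior or the wrong channel, it behaves like a spin glass. Guionnet, Ko, Krzakala and Zdeborov\'a \cite{GKKZ} reduced it to a Sherrington--Kirkpatrick (SK) model with two additional mean-field terms. Their main theorem is an almost sure large deviation principle for $(R_{1,1},R_{1,0})$ in this model.

That theorem contains the Parisi formula \cite{Guerra,Talagrand} as a special case, so a proof must either import this formula or establish it. We establish it, by an argument that also yields the large deviations. The contents of the paper are the following.
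\begin{itemize}
\item Theorem~\ref{thm:ldp} is the large deviation principle of \cite[Theorem 2.7]{GKKZ}, for all compactly supported priors, at all temperatures, and with the same rate function.
\item Theorem~\ref{thm:free} and Corollary~\ref{cor:channel} give the limit of the free energy and the extension to general channels.
\item Lemma~\ref{lem:var} is the main tool. It is an inequality at finite $N$ for an arbitrary system of bounded spins in a hierarchical Gaussian field, and it takes the place of the structure theory of Gibbs measures.
\end{itemize}

The lower bound in \cite{GKKZ} follows Panchenko's method for constrained free energies \cite{PVS}. It requires a localization of the signal, a mixed $p$-spin perturbation, the ultrametricity theorem \cite{PUltra}, an approximation by Ruelle cascades, a growing number of cavity spins, and an analysis of exposed points. Chen and Issa \cite{CI} found a much shorter deduction, which also covers vector spins. They show that the free energy with a linear tilt is differentiable and apply the G\"artner--Ellis theorem. Their input is the Parisi formula for every linear tilt \cite[Proposition 2.1]{CI}, whose proof again rests on ultrametricity and synchronization. The proof of Theorem~\ref{thm:ldp} below needs none of these ingredients. The only results it quotes are Gaussian concentration and the bounded differences inequality.

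Several ideas are borrowed. The upper bound is Guerra's interpolation \cite{Guerra}, written with the iterated averages of \cite{Guerra,Talagrand}. The lower bound is a cavity computation in the manner of Aizenman, Sims and Starr \cite{ASS}. Mourrat \cite{Mourrat} showed, using Panchenko's synchronization \cite{PMulti}, that a fine hierarchical field makes the overlap concentrate at each level. We also take from \cite{Mourrat} the idea of choosing the perturbation at an extremum, and from \cite{Chen} the perturbation that fixes the self-overlap. Integrating a concentrated energy by parts is the idea of Ghirlanda and Guerra \cite{GG}. Quadratic penalties are familiar from the theory of ensembles \cite{CETT}, and one is used in \cite{GKKZ} to smooth an indicator.

It is also known that concentration at each level can be proved without ultrametricity. A proof through the Brascamp--Lieb inequality is developed by Boursier and Mourrat \cite{BM} and by Camilli, Contucci and Mingione \cite{CCM}, to whom we refer for its origin. See \cite{CHI,EK} for related results, and \cite{OAI} for a hierarchical cavity argument in a similar spirit for diluted models. These are the works closest in method to this one. The argument in \cite{CCM} needs a certain conditional mean to be independent of the spin configuration. This is obtained from a symmetry, after restriction to slices of fixed magnetization if there is an external field. Our argument needs no symmetry, and so applies directly to a general prior and a random signal. Our contribution is the inequality of Lemma~\ref{lem:var} and its combination with a penalized one-spin cavity step, which treats all values of the overlaps alike, including those on the boundary of their range.

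Section~\ref{sec:setting} states the results. Section~\ref{sec:univ} treats general channels and is not used for Theorem~\ref{thm:ldp}. The upper and lower bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}, and the theorems are deduced in Sections~\ref{sec:ldp} and~\ref{sec:free}.

\section{Setting and main theorems}\label{sec:setting}

The coordinates of the signal $\bx^0$ are i.i.d.\ with law $\pP_0$, and the statistician uses the prior $\pP_X$.

\begin{hyp}[Compact Support]\label{hyp:compact}
For some $C\ge1$, the probability measures $\pP_0$ and $\pP_X$ are supported in $[-C,C]$.
\end{hyp}

This hypothesis is in force throughout. Let $(W_{ij})$ be i.i.d.\ standard Gaussians, independent of the signal. For $\bar\beta=(\beta,\bb,\bc)\in\R^3$, set
\[
H_N^{SK}(\bx)=\frac{\beta}{\sqrt N}\sum_{i<j}W_{ij}x_ix_j,\qquad
H_N^{\bar\beta}(\bx)=H_N^{SK}(\bx)+\sum_{i<j}\Big(\frac{\bb}{N}x_ix_jx_i^0x_j^0+\frac{\bc}{2N}x_i^2x_j^2\Big).
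\]
The Gibbs measure and the free energy are
\[
d\pG_N^{\bar\beta}=\frac{1}{Z_N}e^{H_N^{\bar\beta}}\,d\pP_X^{\otimes N},\qquad F_N(\bar\beta)=\frac1N\E\log Z_N .
\]
With $\tau(x,x^0)=(x^2,xx^0)$, the pair of overlaps is
\[
\rho_N=(R_{1,1},R_{1,0})=\frac1N\sum_{i\le N}\tau(x_i,x_i^0)\in\cB:=[0,C^2]\times[-C^2,C^2].
\]
Uniformly in $\bx$ and $\bx^0$,
\begin{equation}\label{eq:U}
H_N^{\bar\beta}=H_N^{SK}+NU(\rho_N)+O(1),\qquad U(S,M)=\frac{\bb M^2}{2}+\frac{\bc S^2}{4}.
\end{equation}

In the estimation problem the observations $Y_{ij}$, $i<j$, are independent given the signal, with laws $\pP_\out(\cdot\,|\,x_i^0x_j^0/\sqrt N)$, where $\pP_\out(dy\,|\,w)=e^{g^0(y,w)}dy$. The statistician uses a log-likelihood $g$ in place of $g^0$. The posterior $\pG_N^Y$ and the free energy $F_N(g)$ are defined as above from the Hamiltonian
\[
H_N^g(\bx)=\sum_{i<j}\big(g(Y_{ij},x_ix_j/\sqrt N)-g(Y_{ij},0)\big).
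\]
Write $\E_*$ for the expectation over $Y\sim\pP_\out(\cdot\,|\,0)$. The next hypothesis is needed only in the statements about $H_N^g$.

\begin{hyp}[Regular and Consistent Channel]\label{hyp:channel}
The functions $g$ and $g^0$ are three times and twice differentiable in $w$, respectively. The functions $\partial_w^2g(\cdot,0)$, $\partial_w^3g$, $\partial_wg^0(\cdot,0)$ and $\partial_w^2g^0$ are bounded. Moreover $\E_*|\partial_wg(Y,0)|^3<\infty$ and $\E_*\partial_wg(Y,0)=0$.
\end{hyp}

The parameters attached to such a channel are
\begin{equation}\label{eq:params}
\beta^2=\E_*(\partial_wg(Y,0))^2,\qquad \bb=\E_*[\partial_wg(Y,0)\,\partial_wg^0(Y,0)],\qquad \bc=\E_*\partial_w^2g(Y,0).
\end{equation}

\subsection{Main results}

Let $a=(S,M)\in\cB$. Choose $h=(\lambda,\mu)\in\R^2$, an integer $r\ge1$, and sequences
\begin{equation}\label{eq:seq}
0<\zeta_0<\dots<\zeta_{r-1}<1,\qquad 0=Q_0\le Q_1\le\dots\le Q_r=S.
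\end{equation}
Let $z_1,\dots,z_r$ be independent centered Gaussians with $\Var z_j=Q_j-Q_{j-1}$, and define
\begin{equation}\label{eq:parisirec}
X_r=\log\int e^{\beta x\sum_jz_j+h\cdot\tau(x,x^0)}\,d\pP_X(x),\qquad X_j=\frac1{\zeta_j}\log\E_{z_{j+1}}e^{\zeta_jX_{j+1}}\quad(0\le j<r).
\end{equation}
With $\E_0$ the expectation over $x^0\sim\pP_0$, put
\[
\cP(a;h,\zeta,Q)=\E_0X_0-h\cdot a-\Theta,\qquad \Theta=\frac{\beta^2}{4}\sum_{k=0}^{r-1}\zeta_k(Q_{k+1}^2-Q_k^2),
\]
and
\[
\varphi(a)=\inf_{h,r,\zeta,Q}\cP(a;h,\zeta,Q)\in[-\infty,\infty),\qquad \varphi_{\bar\beta}=\varphi+U.
\]
Finally, let $\cC\subset\cB$ be the set of $a\in\R^2$ such that
\[
\E_0\essinf_{x\sim\pP_X}h\cdot\tau(x,x^0)\le h\cdot a\le\E_0\esssup_{x\sim\pP_X}h\cdot\tau(x,x^0)\qquad\text{for all }h\in[-1,1]^2.
\]

\begin{theo}[Limit of the Free Energy]\label{thm:free}
For every $\bar\beta\in\R^3$, we have $F_N(\bar\beta)\to\sup_\cC\varphi_{\bar\beta}$. Under Hypothesis~\ref{hyp:channel}, $F_N(g)$ has the same limit, with $\bar\beta$ given by \eqref{eq:params}.
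\end{theo}

\begin{theo}[Quenched Large Deviation Principle]\label{thm:ldp}
Let $\bar\beta\in\R^3$. Define $I_{\bar\beta}=\sup_\cC\varphi_{\bar\beta}-\varphi_{\bar\beta}$ on $\cC$, and $I_{\bar\beta}=+\infty$ on $\R^2\setminus\cC$. Then $I_{\bar\beta}$ has compact level sets. Almost surely, for all closed $F\subset\R^2$ and all open $O\subset\R^2$,
\[
\limsup_{N\to\infty}\frac1N\log\pG_N^{\bar\beta}(\rho_N\in F)\le-\inf_FI_{\bar\beta},\qquad
\liminf_{N\to\infty}\frac1N\log\pG_N^{\bar\beta}(\rho_N\in O)\ge-\inf_OI_{\bar\beta}.
\]
\end{theo}

\begin{coro}\label{cor:channel}
Under Hypothesis~\ref{hyp:channel}, the same almost sure large deviation principle holds for $\pG_N^Y$, with $\bar\beta$ given by \eqref{eq:params}.
\end{coro}

\begin{rem}
We have corrected two misprints in the June 2023 version of \cite{GKKZ}. The definition of $\varphi_{\bar\beta}$ there has $\mu S+\lambda M$ in place of $h\cdot a=\lambda S+\mu M$. The latter is the pairing that matches \eqref{eq:parisirec}, and it is the one used in the lower bound of that paper. Also, the regularity hypothesis there displays no bounds on $g^0$, although its proof of universality uses them.
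\end{rem}

Instead of constraining $\rho_N$ to lie near $a$, we penalize its distance to $a$. For $K\ge0$, let
\[
f_N(a,K)=\frac1N\log\int e^{H_N^{SK}(\bx)-KN|\rho_N-a|^2}\,d\pP_X^{\otimes N}(\bx).
\]
This is finite for every signal. The theorems follow from two bounds on its mean.

\begin{theo}[The Penalized Free Energy]\label{thm:tech}
Let $a\in\cB$ and $K>\beta^2/4$. For every $h\in\R^2$ and all sequences \eqref{eq:seq},
\begin{equation}\label{eq:upper}
\limsup_{N\to\infty}\E f_N(a,K)\le\cP(a;h,\zeta,Q)+\frac{|h|^2}{4K-\beta^2}.
\end{equation}
Moreover,
\begin{equation}\label{eq:lower}
\liminf_{N\to\infty}\E f_N(a,K)\ge\varphi(a)-\frac{\beta^4C^4}{K}.
\end{equation}
\end{theo}

\subsection{Outline of the proof}

The work is in \eqref{eq:lower}. We add a weak Gaussian external field, revealed in $r+1$ stages, and average it by the recursion that appears in \eqref{eq:parisirec}. This barely changes the free energy. Let $p_j$ be the mean overlap of two configurations that share stages $0,\dots,j$. The sequence $(p_j)$ is nondecreasing and bounded. For a suitable strength of the field, the variance of this overlap is at most $2C^2(p_{j+1}-p_j)+o(1)$. These bounds telescope, so the average variance is $O(1/r)$. An added spin therefore feels the field in \eqref{eq:parisirec} with $Q_j\approx p_j$, and the gradient of the penalty supplies $h$. The penalty also yields a positive term, which pays for the difference between $R_{1,1}$ and $S$.

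Throughout, $L$, $L'$ and the constants in $O(\cdot)$ do not depend on $N$.

\section{Universality}\label{sec:univ}

The reduction to the Gaussian model is due to \cite{GKKZ}. We obtain the form we need by Lindeberg's replacement method; compare \cite{CH}. For a continuous function $f$ on $\cB$, write $\Lambda_N(H)=\log\int e^{H+Nf(\rho_N)}d\pP_X^{\otimes N}$.

\begin{prop}[Universality]\label{prop:univ}
Assume Hypothesis~\ref{hyp:channel} and \eqref{eq:params}, and use the same signal in both models. Then $N^{-1}(\Lambda_N(H_N^g)-\Lambda_N(H_N^{\bar\beta}))$ has mean $O(N^{-1/2})$ and tends to $0$ almost surely.
\end{prop}

\begin{proof}
We condition on the signal; all bounds are uniform in it. Put $w=x_ix_j/\sqrt N$ and $w^0=x_i^0x_j^0/\sqrt N$. Each Hamiltonian is a sum over $i<j$ of independent terms
\[
T=Jw+\tfrac12J'w^2+O(N^{-3/2}),
\]
where $(J,J')$ is $(\partial_wg(Y_{ij},0),\partial_w^2g(Y_{ij},0))$ in one model and $(\beta W_{ij}+\bb w^0,\bc)$ in the other. We have $e^{g^0(y,w^0)-g^0(y,0)}=1+w^0\partial_wg^0(y,0)+O(N^{-1})$ uniformly in $y$. Hence in both models $J'$ is bounded, $\E|J|^3=O(1)$, and
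\[
\E J=\bb w^0+O(N^{-1}),\qquad \E J^2=\beta^2+O(N^{-1/2}),\qquad \E J'=\bc+O(N^{-1/2}).
\]
For a probability measure $\pi$ on configurations, the third derivative of $s\mapsto\log\pi(e^{sT})$ is bounded by $8\|T\|_\infty^3$. Therefore
\[
\log\pi(e^T)=J\pi(w)+\tfrac12J'\pi(w^2)+\tfrac12J^2\Var_\pi(w)+O\big((1+|J|^3)N^{-3/2}\big).
\]
Replace the terms one at a time, taking for $\pi$ the Gibbs measure of all the other terms and of $Nf(\rho_N)$. Each replacement changes the mean by $O(N^{-3/2})$, so the total change is $O(\sqrt N)$.

Now reveal the terms one at a time in either model. Deleting a term $T$ changes $\Lambda_N$ by at most $\|T\|_\infty$, so the martingale increments $d_k$ of $\Lambda_N$ satisfy $\|d_k\|_3=O(N^{-1/2})$. Burkholder's inequality \cite{Burk}, in the form $\|\sum d_k\|_3^2\le L\sum\|d_k\|_3^2$, shows that $\Lambda_N$ is farther than $\epsilon N$ from its conditional mean with probability $O(N^{-3/2})$, for each $\epsilon>0$. The Borel--Cantelli lemma completes the proof.
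\end{proof}

\section{Large deviation upper bound}\label{sec:upper}

\subsection{Iterated Averages}

We first set up the notation used for both bounds. Fix $\zeta$ as in \eqref{eq:seq}, and put $\zeta_{-1}=0$, $\zeta_r=1$ and $\alpha_j=\zeta_j-\zeta_{j-1}$. Thus $\alpha_0+\dots+\alpha_r=1$.

The randomness is split into independent \emph{levels} $0,\dots,r+1$. Each level $j\le r$ holds finitely many independent standard Gaussians. Level $0$ also holds the signal, and the couplings $W_{ij}$ are always placed there. Level $r+1$ is the spin configuration $\sigma$, whose coordinates are i.i.d.\ with law $\pP_X$. Let $\cF_j$ be generated by levels $0,\dots,j$.

A \emph{Hamiltonian} $H$ is an affine function of the Gaussians whose coefficients are bounded measurable functions of $\sigma$ and the signal. Define
\[
X_{r+1}(H)=H,\qquad X_j(H)=\frac1{\zeta_j}\log\E\big[e^{\zeta_jX_{j+1}(H)}\,\big|\,\cF_j\big]\quad(0\le j\le r),\qquad\Psi(H)=\E X_0(H).
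\]
The recursion \eqref{eq:parisirec} is the case of one spin, with $z_j$ at level $j$. Three facts are immediate.
\begin{itemize}
\item The recursion is monotone in $H$ and commutes with the addition of constants.
\item $\Psi(H+H')=\Psi(H)+\Psi(H')$ if $H$ and $H'$ involve disjoint sets of variables.
\item If $H$ does not involve levels $1,\dots,r$, then $X_0(H)$ is the usual log-partition function.
\end{itemize}

Let $\hE$ be the expectation under the \emph{tilted measure}, which has density
\begin{equation}\label{eq:density}
\prod_{i=0}^re^{\zeta_i(X_{i+1}-X_i)}=\exp\Big(H-\sum_{j=0}^r\alpha_jX_j\Big),
\end{equation}
and write $\langle\,\cdot\,\rangle_j=\hE[\,\cdot\,|\,\cF_j]$. The $i$th factor on the left has conditional mean one given $\cF_i$. So the law of level $0$ is unchanged, and $\langle\,\cdot\,\rangle_j$ is given by the product of the factors with $i\ge j$. We denote by $\sigma^j$ a conditionally independent copy of $\sigma$ given $\cF_j$, under the tilted measure.

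By the chain rule, $\partial X_j=\langle\partial H\rangle_j$ when $\partial$ is the derivative in a parameter or in a Gaussian of level at most $j$. For a Gaussian $\xi$ of level $l$, integration by parts against the right side of \eqref{eq:density} therefore gives
\begin{equation}\label{eq:ibp}
\hE[\xi f]=\hE\Big[\partial_\xi f+f\Big(\partial_\xi H-\sum_{j=l}^r\alpha_j\langle\partial_\xi H\rangle_j\Big)\Big]
\end{equation}
whenever $f$ and $\partial_\xi f$ are bounded. The $X_j$ are smooth and Lipschitz in the Gaussians, which justifies these operations.

A \emph{field} is a sum $G=G_0+\dots+G_r$, where $G_l$ is a linear form in the Gaussians of level $l$ whose coefficients are bounded functions of $\sigma$. Its covariances are $c_j(\sigma,\sigma')=\sum_{l\le j}\E G_l(\sigma)G_l(\sigma')$, for fixed $\sigma,\sigma'$.

\begin{lem}[Interpolation]\label{lem:interp}
Let $G,G'$ be fields built from disjoint sets of Gaussians, with covariances $c_j,c_j'$, and put $\Delta_j=c_j-c_j'$. Let $V,V'$ be Hamiltonians that do not involve these Gaussians. Set
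\[
H_t=\sqrt t\,G+tV+\sqrt{1-t}\,G'+(1-t)V',
\]
and let $\hE_t$ be the corresponding tilted expectation. Then, for $0<t<1$,
\begin{equation}\label{eq:interp}
\frac{d}{dt}\Psi(H_t)=\hE_t\Big[V-V'+\frac12\Delta_r(\sigma,\sigma)-\frac12\sum_{j=0}^r\alpha_j\Delta_j(\sigma,\sigma^j)\Big].
\end{equation}
In particular, for $0\le t\le1$,
\begin{equation}\label{eq:compare}
|\Psi(H_t)-\Psi(H_0)|\le\|V-V'\|_\infty+\max_j\|\Delta_j\|_\infty.
\end{equation}
\end{lem}

\begin{proof}
The derivative equals $\hE_t[V-V'+G/(2\sqrt t)-G'/(2\sqrt{1-t})]$. Apply \eqref{eq:ibp} to each Gaussian in $G$, with its coefficient as $f$, and sum. This gives
\[
\hE_tG=\sqrt t\;\hE_t\Big[c_r(\sigma,\sigma)-\sum_{j=0}^r\alpha_jc_j(\sigma,\sigma^j)\Big].
\]
The same computation applies to $G'$.
\end{proof}

\begin{lem}[Concentration]\label{lem:conc}
Suppose that the vector of coefficients of the level $0$ Gaussians in $H$ has squared norm at most $LN$. Suppose also that $H$ involves at most $N+1$ signal coordinates, and that changing one of them changes $H$ by at most $L$. Then, with $L'$ depending only on $L$,
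\[
\pP\big(|X_0(H)-\Psi(H)|\ge s\big)\le4e^{-s^2/(L'N)}\qquad(s>0).
\]
\end{lem}

\begin{proof}
We use two standard inequalities \cite[Theorems 5.6 and 6.2]{BLM}. An $A$-Lipschitz function of a standard Gaussian vector is at distance at least $s$ from its mean with probability at most $2e^{-s^2/(2A^2)}$. For a function of $n$ independent variables, each of which can change it by at most $A$, the bound is $2e^{-2s^2/(nA^2)}$.

The recursion is monotone and commutes with constants. So $X_0$ is $\sqrt{LN}$-Lipschitz in the level $0$ Gaussians, and one signal coordinate can change it by at most $L$. Apply the first inequality given the signal, and the second to the conditional mean.
\end{proof}

\subsection{Guerra's Bound}

Given $Q$ as in \eqref{eq:seq}, let $\Xi$ be a field that does not depend on the spins and has covariances $c_j=\beta^2Q_j^2/2$. A Gaussian of variance $v$ at level $k+1$ contributes $\zeta_kv/2$ to the recursion, so $\Psi(s\Xi)=s^2\Theta$ for $s\in\R$.

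\begin{proof}[Proof of \eqref{eq:upper}]
Let $(z_{j,i})_j$, $i\le N$, be independent copies of $(z_j)_j$. Apply Lemma~\ref{lem:interp} with $\sigma=\bx$ and
\begin{align*}
G&=H_N^{SK}+\sqrt N\,\Xi,& V&=-KN|\rho_N-a|^2,\\
G'&=\beta\sum_{i\le N}x_i\sum_{j=1}^rz_{j,i},& V'&=Nh\cdot(\rho_N-a).
\end{align*}
By additivity, $\Psi(H_1)-\Psi(H_0)=N\big(\E f_N(a,K)-\cP(a;h,\zeta,Q)\big)$. Also
\[
\Delta_j(\bx,\bx')=\frac{N\beta^2}{2}\Big(\frac{\bx\cdot\bx'}{N}-Q_j\Big)^2+O(1).
\]
Since $Q_r=S$, formula \eqref{eq:interp} gives
\[
\frac1N\frac{d}{dt}\Psi(H_t)\le\sup_{v\in\R^2}\Big\{-K|v|^2-h\cdot v+\frac{\beta^2}{4}|v|^2\Big\}+O(N^{-1})=\frac{|h|^2}{4K-\beta^2}+O(N^{-1}).
\]
Integrating over $t$ proves the claim.
\end{proof}

\section{Large deviation lower bound}\label{sec:lower}

\subsection{A Variance Inequality for the Overlap}

Let $\bx$ and $\bx^j$ be the first $N$ coordinates of $\sigma$ and $\sigma^j$. For $0\le l\le r$, let $\bxi_l$ be a standard Gaussian vector in $\R^N$ at level $l$. Consider any Hamiltonian of the form
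\begin{equation}\label{eq:form}
H=H'+\sum_{l=0}^ru_l\,\bxi_l\cdot\bx,\qquad u_0,\dots,u_r>0,
\end{equation}
where $H'$ does not involve the $\bxi_l$. For $0\le j\le r$, define
\[
e_j=\frac{\bxi_j\cdot\bx}{Nu_j},\qquad e_{r+1}=\frac{|\bx|^2}{N},\qquad T_j=\frac{e_{j+1}-e_j}{\alpha_j},\qquad R_j=\frac{\bx\cdot\bx^j}{N}.
\]
Put $p_j=\hE R_j$ for $j\le r$, and $p_{r+1}=\hE e_{r+1}$. The next lemma controls the overlap $R_j$ by $T_j$, which is a linear combination of energies of a single configuration.

\begin{lem}[Variance Inequality]\label{lem:var}
We have $0\le p_0\le\dots\le p_{r+1}\le C^2$. For $0\le j\le r$, we have $\hE T_j=p_j$ and
\begin{equation}\label{eq:var}
\hE(R_j-p_j)^2\le2C^2(p_{j+1}-p_j)+5C^2\,\hE|T_j-p_j|.
\end{equation}
\end{lem}

\begin{proof}
Variances and covariances refer to $\hE$. For $0\le j\le r+1$, let
\[
m_j=\langle\bx\rangle_j,\qquad \bar R_j=\frac{\bx\cdot m_j}{N}\in[-C^2,C^2].
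\]
Then $(m_j)$ is a martingale ending at $m_{r+1}=\bx$, and $p_j=\hE\bar R_j=\hE|m_j|^2/N$. This proves the first claim. With the Cauchy--Schwarz inequality it also gives
\begin{equation}\label{eq:incr}
\hE(\bar R_{j+1}-\bar R_j)^2\le\frac{C^2}{N}\hE|m_{j+1}-m_j|^2=C^2(p_{j+1}-p_j).
\end{equation}

Write $D_l=u_l^{-1}\nabla_{\bxi_l}$ for $l\le r$, and $D_{r+1}=0$. Summing \eqref{eq:ibp} over the coordinates of $\bxi_l$, with $fx_i$ in place of $f$, yields
\[
\hE[fe_l]=\frac1N\hE[\bx\cdot D_lf]+\hE\Big[f\Big(\bar R_{r+1}-\sum_{k=l}^r\alpha_k\bar R_k\Big)\Big].
\]
This also holds, trivially, for $l=r+1$. Subtracting the case $l=j$ from the case $l=j+1$, we get
\begin{equation}\label{eq:key}
\hE[fT_j]=\hE[f\bar R_j]+\frac1{N\alpha_j}\hE\big[\bx\cdot(D_{j+1}-D_j)f\big].
\end{equation}
The choice $f=1$ gives $\hE T_j=p_j$. Put $\delta=C^2\hE|T_j-p_j|$, so that $|\Cov(f,T_j)|\le\delta$ whenever $|f|\le C^2$. We make two more choices of $f$.

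\smallskip
\emph{The choice $f=\bar R_{j+1}$.} If $j<r$, then $m_{j+1}$ depends on $\bxi_j$ and $\bxi_{j+1}$ only through $u_j\bxi_j+u_{j+1}\bxi_{j+1}$. If $j=r$, it depends on no Gaussian. In both cases the last term of \eqref{eq:key} vanishes, so $\Cov(\bar R_{j+1},\bar R_j)=\Cov(\bar R_{j+1},T_j)\le\delta$. By \eqref{eq:incr},
\begin{equation}\label{eq:first}
\Var\bar R_j\le\Var(\bar R_{j+1}-\bar R_j)+2\Cov(\bar R_{j+1},\bar R_j)\le C^2(p_{j+1}-p_j)+2\delta.
\end{equation}

\smallskip
\emph{The choice $f=\bar R_j$.} Here $D_{j+1}f=0$. To compute the matrix $D_jm_j$, differentiate the factors with $i\ge j$ in \eqref{eq:density}, using $D_jX_i=m_i$. Martingale increments are orthogonal and $\zeta_i\ge\alpha_j$ for $i\ge j$, so
\[
D_jm_j=\sum_{i=j}^r\zeta_i\big\langle\bx(m_{i+1}-m_i)^{\mathsf T}\big\rangle_j=\sum_{i=j}^r\zeta_i\big\langle(m_{i+1}-m_i)(m_{i+1}-m_i)^{\mathsf T}\big\rangle_j\succeq\alpha_j\Gamma_j,
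\]
where $\Gamma_j$ is the conditional covariance matrix of $\bx$ given $\cF_j$. Given $\cF_j$ and $\bx$, the overlap $R_j$ has mean $\bar R_j$ and variance $\bx\cdot\Gamma_j\bx/N^2$. Thus \eqref{eq:key} gives
\begin{equation}\label{eq:second}
\hE(R_j-\bar R_j)^2\le\frac{\hE[\bx\cdot(D_jm_j)\bx]}{N^2\alpha_j}=\Var\bar R_j-\Cov(\bar R_j,T_j)\le\Var\bar R_j+\delta.
\end{equation}

Since $\Var R_j=\Var\bar R_j+\hE(R_j-\bar R_j)^2$, the bounds \eqref{eq:first} and \eqref{eq:second} prove \eqref{eq:var}.
\end{proof}

\subsection{Choosing the Perturbation}

We now choose the strength of the field so that the $T_j$ concentrate. Fix $a=(S,M)\in\cB$, $K>0$ and $r\ge1$, and take equal weights $\alpha_j=1/(r+1)$. For $u=(u_0,\dots,u_{r+2})\in[0,1]^{r+3}$, set
\begin{gather*}
\Pi_N=(\bxi_0\cdot\bx,\ \dots,\ \bxi_r\cdot\bx,\ NR_{1,1},\ NR_{1,0}),\\
H_N^u=H_N^{SK}-KN|\rho_N-a|^2+u\cdot\Pi_N,\qquad\Psi_N(u)=\Psi(H_N^u).
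\end{gather*}
Then $\Psi_N(0)=N\E f_N(a,K)$, and $\nabla\Psi_N(u)$ is the mean of $\Pi_N$ under the tilted measure of $H_N^u$.

The perturbation $u\cdot\Pi_N$ is a sum over sites. Put $\kappa=2C^2\sqrt{r+3}$. By \eqref{eq:compare}, applied with independent copies of the Gaussians at the sites concerned,
\begin{equation}\label{eq:lip}
\text{replacing $u$ by $u'$ at $n$ sites changes $\Psi$ by at most $n\kappa|u-u'|$.}
\end{equation}

Fix $0<\eta<1/(2\kappa)$ and let $\bar u=(\eta,\dots,\eta)$. Let $u^N$ attain the maximum in
\[
\Phi_N=\max_{u\in[0,1]^{r+3}}\big\{\Psi_N(u)-N\eta^{-2}|u-\bar u|^2\big\}.
\]
Comparing $u^N$ with $\bar u$ and using \eqref{eq:lip}, we find $|u^N-\bar u|\le\kappa\eta^2\le\eta/2$. So every coordinate of $u^N$ lies in $[\eta/2,3\eta/2]$, and $|u^N|\le\kappa\eta$. Using \eqref{eq:lip} again, and taking $u^N$ as a competitor for $\Phi_{N+1}$, we obtain
\begin{equation}\label{eq:Phi}
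\Phi_N\le\Psi_N(0)+N\kappa^2\eta,\qquad \Phi_{N+1}-\Phi_N\ge\Psi_{N+1}(u^N)-\Psi_N(u^N)-\kappa^2\eta^2.
\end{equation}
The maximum is interior, so $\nabla\Psi_N(u^N)=2N\eta^{-2}(u^N-\bar u)$. Maximality can then be rewritten as
\begin{equation}\label{eq:touch}
\Psi_N(u)-\Psi_N(u^N)-\nabla\Psi_N(u^N)\cdot(u-u^N)\le N\eta^{-2}|u-u^N|^2,\qquad u\in[0,1]^{r+3}.
\end{equation}
This bound forces $\Pi_N$ to concentrate in every system whose free energy is close to $\Psi_N$.

\begin{lem}[Concentration of the Perturbation]\label{lem:pert}
Let $\tilde H$ be a Hamiltonian, possibly with further spins and Gaussians, such that
\begin{equation}\label{eq:close}
\E\big|X_0(\tilde H+u\cdot\Pi_N)-\Psi_N(u)\big|\le L\sqrt N\qquad\text{for all }u\in[0,1]^{r+3}.
\end{equation}
If $N\ge(2/\eta)^4$, then under the tilted measure of $H=\tilde H+u^N\cdot\Pi_N$,
\[
\hE\big|\Pi_N-\nabla\Psi_N(u^N)\big|\le L'N^{3/4},
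\]
where $L'$ depends only on $L$, $r$ and $\eta$.
\end{lem}

\begin{proof}
Let $A$ be the $l$th coordinate of $\Pi_N-\nabla\Psi_N(u^N)$. For $s\in\R$, the differences $d_j=X_j(H+sA)-X_j(H)$ satisfy $e^{\zeta_jd_j}=\langle e^{\zeta_jd_{j+1}}\rangle_j$. As $\zeta_j\ge\zeta_0$, Jensen's inequality gives $e^{\zeta_0d_j}\ge\langle e^{\zeta_0d_{j+1}}\rangle_j$, and hence $e^{\zeta_0d_0}\ge\langle e^{\zeta_0sA}\rangle_0$.

Use this with $s=\pm\theta$, where $\theta=N^{-1/4}\le\eta/2$. By Jensen's inequality and $e^{|v|}\le e^v+e^{-v}$,
\[
\theta\langle|A|\rangle_0\le\frac{\log2}{\zeta_0}+\max_\pm\big\{X_0(H\pm\theta A)-X_0(H)\big\}.
\]
Adding $\pm\theta A$ to $H$ shifts $u^N_l$ by $\pm\theta$ and subtracts the constant $\pm\theta\,\partial_l\Psi_N(u^N)$. Take expectations, apply \eqref{eq:close} at the three values of $u$ involved, and then use \eqref{eq:touch}. This gives
\[
\theta\,\hE|A|\le(r+1)\log2+3L\sqrt N+N\eta^{-2}\theta^2.
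\]
Divide by $\theta$ and sum over $l$.
\end{proof}

\subsection{The Cavity Computation}

In this subsection, $o(1)$ refers to $N\to\infty$ with $a,K,r,\eta$ fixed.

\begin{prop}[Adding One Spin]\label{prop:cavity}
We have
\[
\Psi_{N+1}(u^N)-\Psi_N(u^N)\ge\varphi(a)-\frac{\beta^4C^4}{K}-\frac{3\beta^2C^4}{\sqrt r}-\kappa^2\eta-o(1).
\]
\end{prop}

\begin{proof}
\emph{The trial parameters.} Let $p_0,\dots,p_{r+1}$ and $b=\hE\rho_N\in\cB$ be computed under the tilted measure of $H_N^{u^N}$. The first coordinate of $b$ is $p_{r+1}$. Set
\[
h=2K(a-b),\qquad Q_0=0,\qquad Q_j=\min(p_j,S)\quad(0<j<r),\qquad Q_r=S.
\]
These parameters are deterministic and bounded uniformly in $N$. By Lemma~\ref{lem:var}, $Q$ satisfies \eqref{eq:seq}. For $0<j<r$ we have $|p_j-Q_j|\le(p_{r+1}-S)_+\le|b-a|$, so
\begin{equation}\label{eq:pQ}
\sum_{j=0}^r\alpha_j|p_j-Q_j|\le|b-a|+\frac{2C^2}{r+1}.
\end{equation}

\smallskip
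\emph{The interpolation.} Let $\sigma=(\bx,y)\in\R^{N+1}$ and $\tau=\tau(y,x^0_{N+1})$. Keep $h$ and $Q$ fixed, and for $u\in[0,1]^{r+3}$ let $H_{t,u}$ be the Hamiltonian of Lemma~\ref{lem:interp} for
\begin{align*}
G&=H_{N+1}^{SK}(\bx,y)+\Xi,& V&=-K(N+1)|\rho_{N+1}-a|^2+u\cdot\Pi_N,\\
G'&=H_N^{SK}(\bx)+\beta y\sum_{j=1}^rz_j,& V'&=-KN|\rho_N-a|^2+h\cdot(\tau-a)+u\cdot\Pi_N.
\end{align*}
The two SK Hamiltonians use independent couplings. By additivity, and by \eqref{eq:lip} at the site $N+1$,
\begin{equation}\label{eq:ends}
\Psi(H_{0,u})=\Psi_N(u)+\cP(a;h,\zeta,Q)+\Theta,\qquad\Psi(H_{1,u})\le\Psi_{N+1}(u)+\Theta+\kappa|u|.
\end{equation}
Write $R=\bx\cdot\bx'/N$. Since $\sum_{i<k\le N}x_ix_i'x_kx_k'=N^2R^2/2+O(N)$, we have
\[
\Delta_j(\sigma,\sigma')=\beta^2\Big((R-Q_j)yy'-\frac{R^2-Q_j^2}{2}\Big)+O(N^{-1}),
\]
and therefore
\begin{equation}\label{eq:Delta}
|\Delta_j(\sigma,\sigma')|\le2\beta^2C^2|R-Q_j|+O(N^{-1}).
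\end{equation}
Squaring the identity $(N+1)(\rho_{N+1}-a)=N(\rho_N-a)+(\tau-a)$ and using the definition of $h$ gives
\begin{equation}\label{eq:VV}
V-V'=K|\rho_N-a|^2-2K(\rho_N-b)\cdot(\tau-a)+O(N^{-1}).
\end{equation}

\smallskip
\emph{Concentration along the path.} The quantities \eqref{eq:Delta} and \eqref{eq:VV} are bounded uniformly in $N$, and so is $\cP+\Theta$. By \eqref{eq:compare} and \eqref{eq:ends}, $|\Psi(H_{t,u})-\Psi_N(u)|\le L$ for all $t$ and $u$. With Lemma~\ref{lem:conc}, this shows that $\tilde H=H_{t,0}$ satisfies \eqref{eq:close}, uniformly in $t$.

From now on take $u=u^N$, and let $\hE_t$ refer to $H_{t,u^N}$. Both $\rho_N$ and $T_j$ are linear functions of $\Pi_N/N$, with bounded coefficients because $u_l^N\ge\eta/2$. At the point $\nabla\Psi_N(u^N)/N$ these linear functions equal $b$ and $p_j$. Lemma~\ref{lem:pert} therefore gives, uniformly in $t$,
\begin{equation}\label{eq:concpath}
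\hE_t|\rho_N-b|=o(1),\qquad\hE_t|T_j-p_j|=o(1).
\end{equation}
The Hamiltonian $H_{t,u^N}$ has the form \eqref{eq:form}, so Lemma~\ref{lem:var} applies to it. Its mean overlaps are $\hE_tR_j=\hE_tT_j=p_j+o(1)$. When we sum \eqref{eq:var} over $j$, the first terms on the right telescope, and we obtain
\[
\sum_{j=0}^r\alpha_j\hE_t(R_j-p_j)^2\le\frac{2C^4}{r+1}+o(1).
\]
By the Cauchy--Schwarz inequality and \eqref{eq:pQ},
\begin{equation}\label{eq:RQ}
\sum_{j=0}^r\alpha_j\hE_t|R_j-Q_j|\le|b-a|+\frac{3C^2}{\sqrt r}+o(1).
\end{equation}

\smallskip
\emph{Conclusion.} By \eqref{eq:VV} and \eqref{eq:concpath},
\[
\hE_t[V-V']=K|b-a|^2+o(1),\qquad\hE_t|R_{1,1}-Q_r|\le|b-a|+o(1).
\]
Insert these bounds, \eqref{eq:Delta} and \eqref{eq:RQ} into \eqref{eq:interp}. Uniformly in $t$,
\begin{align*}
\frac{d}{dt}\Psi(H_{t,u^N})&\ge K|b-a|^2-2\beta^2C^2|b-a|-\frac{3\beta^2C^4}{\sqrt r}-o(1)\\
&\ge-\frac{\beta^4C^4}{K}-\frac{3\beta^2C^4}{\sqrt r}-o(1).
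\end{align*}
Integrate over $t$, and use \eqref{eq:ends} together with $|u^N|\le\kappa\eta$ and $\cP(a;h,\zeta,Q)\ge\varphi(a)$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:lower}]
We have $\liminf_N\Phi_N/N\ge\liminf_N(\Phi_{N+1}-\Phi_N)$. So \eqref{eq:Phi} and Proposition~\ref{prop:cavity} give
\[
\liminf_{N\to\infty}\E f_N(a,K)\ge\varphi(a)-\frac{\beta^4C^4}{K}-\frac{3\beta^2C^4}{\sqrt r}-3\kappa^2\eta.
\]
Let $\eta\downarrow0$, and then $r\to\infty$. This completes the proof of Theorem~\ref{thm:tech}.
\end{proof}

\section{Proof of Theorem \ref{thm:ldp}}\label{sec:ldp}

\subsection{Small balls}

By Lemma~\ref{lem:conc} and the Borel--Cantelli lemma, almost surely
\begin{equation}\label{eq:as}
f_N(a,K)-\E f_N(a,K)\longrightarrow0
\end{equation}
for all integers $K\ge0$ and all $a$ in a countable dense subset of $\cB$. The function $f_N(\cdot,K)$ is Lipschitz with constant $2K\operatorname{diam}\cB$, so \eqref{eq:as} then holds for all $a\in\cB$. We work on this event, and the rest of the argument is deterministic.

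Let $\nu_N$ be the image of $e^{H_N^{SK}}d\pP_X^{\otimes N}$ under $\rho_N$. Its total mass is $e^{Nf_N(a,0)}$, and Jensen's inequality gives
\begin{equation}\label{eq:mass}
0\le\E f_N(a,0)\le\beta^2C^4/4.
\end{equation}
Let $\Sigma_\epsilon(a)$ be the open ball of radius $\epsilon$ around $a\in\cB$. Then
\[
e^{-KN\epsilon^2}\nu_N(\Sigma_\epsilon(a))\le e^{Nf_N(a,K)}\le\nu_N(\Sigma_\epsilon(a))+e^{N(f_N(a,0)-K\epsilon^2)}.
\]
Write $\ell^-(\epsilon)$ and $\ell^+(\epsilon)$ for the lower and upper limits of $N^{-1}\log\nu_N(\Sigma_\epsilon(a))$. For large integers $K$, Theorem~\ref{thm:tech} yields
\begin{gather*}
\ell^+(\epsilon)\le K\epsilon^2+\cP(a;h,\zeta,Q)+\frac{|h|^2}{4K-\beta^2},\\
\varphi(a)-\frac{\beta^4C^4}{K}\le\max\Big\{\ell^-(\epsilon),\ \frac{\beta^2C^4}{4}-K\epsilon^2\Big\}.
\end{gather*}
In the first line, let $\epsilon\downarrow0$, then $K\to\infty$, and then take the infimum over the parameters. In the second line, let $K\to\infty$ with $\epsilon$ fixed. It follows that both $\ell^\pm(\epsilon)$ tend to $\varphi(a)$ as $\epsilon\downarrow0$, also when $\varphi(a)=-\infty$.

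Let $\bar\nu_N$ be the image of $e^{H_N^{\bar\beta}}d\pP_X^{\otimes N}$ under $\rho_N$. By \eqref{eq:U} and the continuity of $U$, for every $a\in\cB$,
\begin{equation}\label{eq:local}
\lim_{\epsilon\downarrow0}\liminf_{N\to\infty}\frac1N\log\bar\nu_N(\Sigma_\epsilon(a))=\lim_{\epsilon\downarrow0}\limsup_{N\to\infty}\frac1N\log\bar\nu_N(\Sigma_\epsilon(a))=\varphi_{\bar\beta}(a).
\end{equation}

\subsection{Open and closed sets}

The measures $\bar\nu_N$ are supported in the compact set $\cB$. An open set $O$ contains a ball around each of its points. For closed $F$, any cover of $F\cap\cB$ by balls has a finite subcover. So \eqref{eq:local} gives
\begin{equation}\label{eq:global}
\liminf_{N\to\infty}\frac1N\log\bar\nu_N(O)\ge\sup_{O\cap\cB}\varphi_{\bar\beta},\qquad
\limsup_{N\to\infty}\frac1N\log\bar\nu_N(F)\le\sup_{F\cap\cB}\varphi_{\bar\beta}.
\end{equation}
Taking $O=F=\R^2$, we get
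\begin{equation}\label{eq:Z}
\frac1N\log Z_N\longrightarrow\sup_\cB\varphi_{\bar\beta}.
\end{equation}
This limit is finite by \eqref{eq:U} and \eqref{eq:mass}. Subtracting \eqref{eq:Z} from \eqref{eq:global} gives the two large deviation bounds, with the rate function equal to $\sup_\cB\varphi_{\bar\beta}-\varphi_{\bar\beta}$ on $\cB$ and to $+\infty$ elsewhere.

\subsection{The rate function}

The first bound in \eqref{eq:global} with $O=\Sigma_\epsilon(a)$, combined with \eqref{eq:local}, shows that $\varphi_{\bar\beta}$ is upper semicontinuous on $\cB$. Hence the level sets of the rate function are compact.

To identify this rate function with $I_{\bar\beta}$, it remains to check that $\varphi=-\infty$ on $\cB\setminus\cC$. If $a\notin\cC$, there is an $h$ with $\gamma:=h\cdot a-\E_0\esssup_xh\cdot\tau(x,x^0)>0$, after a change of sign if necessary. Fix any $\zeta$ and $Q$. By monotonicity of the recursion,
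\[
\cP(a;sh,\zeta,Q)\le\cP(a;0,\zeta,Q)-s\gamma\qquad(s>0),
\]
and the right side tends to $-\infty$ as $s\to\infty$. This proves Theorem~\ref{thm:ldp}.\qed

\section{Proof of Theorem \ref{thm:free} and Corollary \ref{cor:channel}}\label{sec:free}

By \eqref{eq:Z} and the last paragraph, $N^{-1}\log Z_N\to\sup_\cC\varphi_{\bar\beta}$ almost surely. Lemma~\ref{lem:conc}, applied to $H_N^{\bar\beta}$, shows that $N^{-1}\log Z_N-F_N(\bar\beta)\to0$ almost surely. This gives the first assertion of Theorem~\ref{thm:free}. The second follows from Proposition~\ref{prop:univ} with $f=0$.

For the corollary, define $f_N^g(a,K)$ as $f_N(a,K)$, with $H_N^g-NU(\rho_N)$ in place of $H_N^{SK}$. Proposition~\ref{prop:univ} with $f=-U-K|\cdot-a|^2$, together with \eqref{eq:U} and \eqref{eq:as}, shows that $f_N^g(a,K)-\E f_N(a,K)\to0$ almost surely for each $a\in\cB$ and each integer $K\ge0$. This convergence is the only probabilistic input to Section~\ref{sec:ldp} besides the bounds on $\E f_N$. The argument of that section therefore applies to $\pG_N^Y$.\qed

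\begin{thebibliography}{99}

\bibitem{ASS} M.~Aizenman, R.~Sims and S.~L.~Starr, \emph{Extended variational principle for the Sherrington--Kirkpatrick spin-glass model}, Phys. Rev. B \textbf{68} (2003), 214403.

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{BM} J.~Boursier and J.-C.~Mourrat, \emph{Free energy of non-convex multi-species Ising spin glasses with external fields}, arXiv:2610.18350 (2026).

\bibitem{Burk} D.~L.~Burkholder, \emph{Martingale transforms}, Ann. Math. Statist. \textbf{37} (1966), 1494--1504.

\bibitem{CCM} F.~Camilli, P.~Contucci and E.~Mingione, \emph{Interpolation is all you need: mean-field spin-glasses beyond convexity}, arXiv:2612.24240 (2026).

\bibitem{CH} P.~Carmona and Y.~Hu, \emph{Universality in Sherrington--Kirkpatrick's spin glass model}, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{42} (2006), 215--222.

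\bibitem{Chen} H.-B.~Chen, \emph{Self-overlap correction simplifies the Parisi formula for vector spins}, arXiv:2303.16284 (2023).

\bibitem{CHI} H.-B.~Chen, F.-H.~Ho and V.~Issa, \emph{Free energy of non-convex vector spin glasses}, arXiv:2610.18744 (2026).

\bibitem{CI} H.-B.~Chen and V.~Issa, \emph{Parisi formula and large deviations for mean-field spin glasses with Mattis interactions}, arXiv:2603.12033 (2026).

\bibitem{CETT} M.~Costeniuc, R.~S.~Ellis, H.~Touchette and B.~Turkington, \emph{The generalized canonical ensemble and its universal equivalence with the microcanonical ensemble}, J. Stat. Phys. \textbf{119} (2005), 1283--1329.

\bibitem{EK} F.~Engler and J.~Ko, \emph{Synchronization of enriched spin glasses}, arXiv:2611.03587 (2026).

\bibitem{GG} S.~Ghirlanda and F.~Guerra, \emph{General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity}, J. Phys. A \textbf{31} (1998), 9149--9155.

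\bibitem{Guerra} F.~Guerra, \emph{Broken replica symmetry bounds in the mean field spin glass model}, Comm. Math. Phys. \textbf{233} (2003), 1--12.

\bibitem{GKKZ} A.~Guionnet, J.~Ko, F.~Krzakala and L.~Zdeborov\'a, \emph{Estimating rank-one matrices with mismatched prior and noise: universality and large deviations}, arXiv preprint, June 2023.

\bibitem{Mourrat} J.-C.~Mourrat, \emph{Nonconvex interactions in mean-field spin glass models}, Probab. Math. Phys. \textbf{2} (2021), 281--339.

\bibitem{OAI} OpenAI, \emph{The M\'ezard--Parisi formula for diluted spin glasses}, preprint, September 2026, \texttt{github.com/openai/math}.

\bibitem{PUltra} D.~Panchenko, \emph{The Parisi ultrametricity conjecture}, Ann. of Math. (2) \textbf{177} (2013), 383--393.

\bibitem{PMulti} D.~Panchenko, \emph{The free energy in a multi-species Sherrington--Kirkpatrick model}, Ann. Probab. \textbf{43} (2015), 3494--3513.

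\bibitem{PVS} D.~Panchenko, \emph{Free energy in the mixed $p$-spin models with vector spins}, Ann. Probab. \textbf{46} (2018), 865--896.

\bibitem{Talagrand} M.~Talagrand, \emph{The Parisi formula}, Ann. of Math. (2) \textbf{163} (2006), 221--263.

\end{thebibliography}

\end{document}
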